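# SURROUNDED POINTS AND THE UNIFORM BOUNDEDNESS PRINCIPLE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Coodey and Simons that describes the interior of the domain of a maximal monotone operator on a real Banach space and, when this interior is nonempty, the closure of the domain. One separation argument attaches functionals of arbitrarily large norm to each point outside the domain. The uniform boundedness principle then keeps such points away from every point surrounded by the convex hull of the domain. The proof uses no compactness, no minimax theorem and no result on the continuity or conjugates of convex functions.

## Introduction

Let $E$ be a nonzero real Banach space, and let $S:E\to 2^{E^*}$ be a multifunction with graph $G(S)$ and nonempty domain $D(S)$. Rockafellar [**8**] proved that $\operatorname{int}D(S)$ and $\overline{D(S)}$ are convex when $S$ is maximal monotone and the convex hull $\operatorname{co}D(S)$ has an interior point (see also [**7**, Theorem 1.9]). Coodey and Simons [**4**, Theorem 14] sharpened this by means of a convex function $\chi_S$, and so answered a question of Phelps. The substance of their theorem is that, for maximal monotone $S$, every point surrounded by $\operatorname{dom}\chi_S$ is interior to $D(S)$. We prove their full statement as Theorem 8.

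The function $\chi_S$ is recalled in Definition 2. In Definition 3 we introduce certain functionals of large norm, which we call *barriers*. Lemma 4 shows that there are no large barriers near a point surrounded by $\operatorname{dom}\chi_S$. Lemma 7 shows that, if $S$ is maximal monotone, there are arbitrarily large barriers at every point outside $D(S)$. These two facts give the required inclusion. Local boundedness (Theorem 5) is a by-product of Lemma 4 and is not needed for Theorem 8.

The proof in [**4**] uses Baire's theorem to pass from surrounded points to interior points, and the continuity of $\chi_S$ to obtain a uniform estimate. It then applies a minimax theorem to finite subsets of $G(S)$, and finishes by weak\* compactness.

Later treatments use the Fitzpatrick function [**6**],
$$\varphi_S(w,w^*):=\sup_{(y,y^*)\in G(S)}\big[\langle w-y,y^*\rangle+\langle y,w^*\rangle\big];$$
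see Borwein [**1**] and Simons [**10**], [**11**, Section 27]. The shortest argument of this kind known to us moves the given point to $0$ and takes a subgradient there of $h:=\inf_{w^*}\varphi_S(\cdot,w^*)$. Its main cost is the continuity of $h$ at $0$. Since an infimum need not be lower semicontinuous, this calls for a theorem of open mapping type, or for a category argument combined with weak\* compactness. One separation then supplies the subgradient, and a second is needed to relate $\operatorname{dom}h$ to $\operatorname{dom}\chi_S$.

Both arguments first bound a convex function on a neighbourhood, and then construct a value of $S$. We start instead from points where $S$ has no value. This removes the first stage: we need $\chi_S$ to be finite at just one point of each open ray from the given point, and we reach $\operatorname{int}D(S)$ in one step.

Several ingredients are borrowed. Lemma 6 is a form of [**4**, Lemma 11]. The separation in Lemma 7 corresponds to [**4**, Lemma 13(b)], for which Coodey and Simons themselves note that the Hahn–Banach theorem would serve. The norm estimate that follows it has a counterpart in [**4**, Lemma 13(a)]. Applying uniform boundedness to a rescaled sequence is a classical way to prove local boundedness (see Fitzpatrick, Hess and Kato [**5**], and compare Voisei [**13**]). Our contribution is the observation that this device also applies at points outside $D(S)$, and then yields the whole theorem.

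We assume only the following two textbook results (see [**9**, Chapters 2 and 3]), and use each of them once.

**Theorem 1.**

(a) (Separation.) *Let $A$ be a nonempty convex subset of a real normed space, disjoint from a nonempty open convex cone $K$. Then some continuous linear functional is nonpositive on $A$ and strictly positive on $K$.*

(b) (Uniform boundedness.) *If $z_1^*,z_2^*,\ldots\in E^*$ and $\sup_n\langle v,z_n^*\rangle<\infty$ for every $v\in E$, then $\sup_n\|z_n^*\|<\infty$.*

## Barriers and surrounded points

**Definition 2:** Let $H$ be the set of pairs $(u,\ell)$, consisting of a point of $E$ and a continuous affine function on $E$, of the form
$$u=\sum_{i=1}^m a_iy_i,\qquad \ell(w)=\sum_{i=1}^m a_i\langle w-y_i,y_i^*\rangle,$$
where $m\geqslant1$, $(y_i,y_i^*)\in G(S)$, $a_i\geqslant0$ and $\sum_i a_i=1$. Thus $H$ is the convex hull of the pairs with $m=1$. The function of [**4**, Definition 2] is
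$$\chi_S(w):=\sup_{(u,\ell)\in H}\frac{\ell(w)}{1+\|u\|}.$$
It is a supremum of affine functions, so $\operatorname{dom}\chi_S:=\{w:\chi_S(w)<\infty\}$ is convex.

As in [**4**], a set $A\subset E$ *surrounds* $x$ if it meets the ray $\{x+\delta v:\delta>0\}$ for every $v\neq0$. We write $\operatorname{sur}A$ for the set of all such $x$. Clearly $\operatorname{int}A\subset\operatorname{sur}A$, and $\operatorname{sur}A$ increases with $A$.

**Definition 3:** Let $z\in E$ and let $n$ be a positive integer. An *$n$-barrier at $z$* is an element $z^*$ of $E^*$ such that $\|z^*\|\geqslant n$ and
$$\langle w-z,z^*\rangle\leqslant c\,(1+\|z\|)\quad\text{whenever } 0\leqslant c\leqslant n \text{ and } \chi_S(w)\leqslant c. \tag{3.1}$$

**Lemma 4.** *Let $x\in\operatorname{sur}(\operatorname{dom}\chi_S)$. Then, for some $n$, there is no $n$-barrier at any point $z$ with $\|z-x\|\leqslant1/n$.*

**Proof:** Suppose that for every $n$ there is an $n$-barrier $z_n^*$ at a point $z_n$ with $\|z_n-x\|\leqslant1/n$. The right side of (3.1) is nonnegative, so we may scale $z_n^*$ down and assume that $\|z_n^*\|=n$.

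Given $v\neq0$, choose $\delta>0$ and $c\geqslant0$ with $\chi_S(x+\delta v)\leqslant c$. For all $n\geqslant c$, (3.1) gives
$$\delta\langle v,z_n^*\rangle=\langle x+\delta v-z_n,z_n^*\rangle+\langle z_n-x,z_n^*\rangle\leqslant c\,(2+\|x\|)+1.$$
Hence $\sup_n\langle v,z_n^*\rangle<\infty$ for every $v\in E$. Since $\|z_n^*\|=n$, this contradicts Theorem 1(b). ∎

**Theorem 5.** *Let $x\in\operatorname{sur}(\operatorname{dom}\chi_S)$. Then $S$ is locally bounded at $x$.*

**Proof:** Take $n$ from Lemma 4, and let $(z,z^*)\in G(S)$ with $\|z-x\|\leqslant1/n$. The case $m=1$ of Definition 2 shows that (3.1) holds. As $z^*$ is not an $n$-barrier at $z$, we must have $\|z^*\|<n$. ∎

## Monotone and maximal monotone operators

Recall that $S$ is *monotone* if $\langle z-y,z^*-y^*\rangle\geqslant0$ for all $(y,y^*),(z,z^*)\in G(S)$. It is *maximal monotone* if, in addition, every pair $(z,z^*)\in E\times E^*$ that satisfies this inequality for all $(y,y^*)\in G(S)$ belongs to $G(S)$.

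**Lemma 6.** *Let $S$ be monotone. Then:*

(a) *$\ell(u)\leqslant0$ for all $(u,\ell)\in H$.*

(b) *$\operatorname{co}D(S)\subset\operatorname{dom}\chi_S$.*

**Proof:** Monotonicity says that $\langle z-y,y^*\rangle+\langle y-z,z^*\rangle\leqslant0$ for $(y,y^*),(z,z^*)\in G(S)$. Taking convex combinations, first over $(y,y^*)$ and then over $(z,z^*)$, we get
$$\ell(v)+k(u)\leqslant0\quad\text{for all }(u,\ell),(v,k)\in H.$$
For (a), take $(v,k)=(u,\ell)$. For (b), let $v\in\operatorname{co}D(S)$ and fix $k$ with $(v,k)\in H$. Since $k$ is continuous and affine, there is a constant $\beta$ such that $\ell(v)\leqslant-k(u)\leqslant\beta(1+\|u\|)$ for all $(u,\ell)\in H$. Thus $\chi_S(v)\leqslant\beta$. ∎

In particular, by Theorem 5, a monotone $S$ is locally bounded at each point of $\operatorname{sur}(\operatorname{co}D(S))$. This is [**4**, Theorem 12(b)], which extends a result of Borwein and Fitzpatrick [**2**].

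**Lemma 7.** *Let $S$ be maximal monotone and $z\notin D(S)$. Then there is an $n$-barrier at $z$ for every $n\geqslant1$.*

**Proof:** We claim that some $(u,\ell)\in H$ satisfies
$$\ell(z)>n\|z-u\|. \tag{7.1}$$
If not, the convex subset $\{(z-u,\ell(z)):(u,\ell)\in H\}$ of $E\times\mathbb R$ misses the open convex cone $\{(v,r):r>n\|v\|\}$. The functional given by Theorem 1(a) is positive at $(0,1)$, so we may take it to be $(v,r)\mapsto r-\langle v,v^*\rangle$ with $v^*\in E^*$. Then $\ell(z)\leqslant\langle z-u,v^*\rangle$ for all $(u,\ell)\in H$. For $m=1$ this reads
$$\langle z-y,v^*-y^*\rangle\geqslant0\quad\text{for all }(y,y^*)\in G(S).$$
Maximality gives $z\in D(S)$, a contradiction. This proves the claim.

Let $(u,\ell)$ satisfy (7.1), and let $u^*\in E^*$ be the linear part of $\ell$. By Lemma 6(a),
$$\langle z-u,u^*\rangle=\ell(z)-\ell(u)>n\|z-u\|,$$
so $\|u^*\|>n$. If $0\leqslant c\leqslant n$ and $\chi_S(w)\leqslant c$, then
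$$\langle w-z,u^*\rangle=\ell(w)-\ell(z)\leqslant c\,(1+\|u\|)-c\,\|z-u\|\leqslant c\,(1+\|z\|).$$
Thus $u^*$ is an $n$-barrier at $z$. ∎

**Theorem 8** (Coodey and Simons [**4**, Theorem 14]). *Let $S$ be maximal monotone. Then:*

(a) *The following six sets coincide:*
$$\begin{aligned}\operatorname{sur}D(S)&=\operatorname{sur}(\operatorname{co}D(S))=\operatorname{sur}(\operatorname{dom}\chi_S)\\&=\operatorname{int}(\operatorname{dom}\chi_S)=\operatorname{int}(\operatorname{co}D(S))=\operatorname{int}D(S).\end{aligned}$$

(b) *If $\operatorname{sur}(\operatorname{co}D(S))\neq\emptyset$, then $D(S)$, $\operatorname{co}D(S)$, $\operatorname{dom}\chi_S$ and the six sets in* (a) *all have the same closure.*

**Proof:** Put $U:=\operatorname{int}D(S)$ and $C:=\operatorname{dom}\chi_S$.

(a) By Lemma 6(b), each of the six sets contains $U$ and is contained in $\operatorname{sur}C$. Let $x\in\operatorname{sur}C$, and take $n$ from Lemma 4. By Lemma 7, every $z$ with $\|z-x\|\leqslant1/n$ lies in $D(S)$. Hence $x\in U$.

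(b) By (a), $U=\operatorname{int}C\neq\emptyset$. If $w\in C$ and $0<\theta\leqslant1$, then $(1-\theta)w+\theta U$ is an open subset of the convex set $C$, and so lies in $U$. Letting $\theta\to0$ gives $w\in\overline U$. Thus
$$U\subset D(S)\subset\operatorname{co}D(S)\subset C\subset\overline U,$$
and all nine sets have closure $\overline U$. ∎

We end with three comments, none of which is used above.

First, Theorem 8 contains the formula of [**10**], namely $\operatorname{int}D(S)=\operatorname{int}P$ for maximal monotone $S$, where $P$ is the projection of $\operatorname{dom}\varphi_S$ on $E$. Indeed, $D(S)\subset P$ by monotonicity, and $P\subset\operatorname{dom}\chi_S$ because $\ell(w)\leqslant\varphi_S(w,w^*)-\langle u,w^*\rangle$ for all $(u,\ell)\in H$.

Second, the completeness of $E$ entered only through Theorem 1(b). The same proof therefore works in every barrelled normed space.

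Third, Boţ [**3**] gives a maximal monotone operator whose domain has nonconvex closure, so the hypothesis of Theorem 8(b) cannot be dropped. His example also shows that convex combinations are needed in (7.1). Being able to take $m=1$ there, for all $z\notin D(S)$ and all $n$, is the regularity property of Verona and Verona, and this property forces $\overline{D(S)}$ to be convex [**12**, Section 2].

## References

[1] J.M. Borwein, 'Maximal monotonicity via convex analysis', *J. Convex Anal.* **13** (2006), 561–586.

[2] J. Borwein and S. Fitzpatrick, 'Local boundedness of monotone operators under minimal hypotheses', *Bull. Austral. Math. Soc.* **39** (1989), 439–441.

[3] R.I. Boţ, 'Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator', arXiv:2609.13906 (2026).

[4] M. Coodey and S. Simons, 'The convex function determined by a multifunction', *Bull. Austral. Math. Soc.* **54** (1996), 87–97.

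[5] P.M. Fitzpatrick, P. Hess and T. Kato, 'Local boundedness of monotone-type operators', *Proc. Japan Acad.* **48** (1972), 275–277.

[6] S. Fitzpatrick, 'Representing monotone operators by convex functions', *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988), 59–65.

[7] R.R. Phelps, 'Lectures on maximal monotone operators', *Extracta Math.* **12** (1997), 193–230.

[8] R.T. Rockafellar, 'Local boundedness of nonlinear, monotone operators', *Michigan Math. J.* **16** (1969), 397–407.

[9] W. Rudin, *Functional analysis*, (Second Edition) (McGraw-Hill, New York, 1991).

[10] S. Simons, 'Dualized and scaled Fitzpatrick functions', *Proc. Amer. Math. Soc.* **134** (2006), 2983–2987.

[11] S. Simons, *From Hahn–Banach to monotonicity*, Lecture Notes in Mathematics **1693**, (Second Edition) (Springer-Verlag, 2008).

[12] M.E. Verona and A. Verona, 'On the regularity of maximal monotone operators and related results', arXiv:1212.1968 (2012).

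[13] M.D. Voisei, 'The minimal context for local boundedness in topological vector spaces', arXiv:1207.2997 (2012).
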